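\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[a4paper,total={6in,9in}]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
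\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{When Costly Expert Opinions Create a Poverty Trap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Merton problem with hidden Markov drift and costly expert opinions for an agent who cannot yet afford an opinion. Relative risk aversion is $\alpha\in(0,1)$, positions are bounded, fees do not depend on time, and the hidden chain is irreducible with distinct drifts which do not all call for the same portfolio. We determine the value function up to constant factors, uniformly in horizon, wealth and prior. For small wealth and a sufficiently long horizon, the agent trades like an investor without experts whose risk aversion is strictly below $\alpha$ and may be negative. This effective risk aversion solves an eigenvalue equation which involves neither the fees nor the noise in the opinions. If the resulting portfolio has a negative growth rate then, with probability tending to one as initial wealth vanishes, no opinion is ever bought and wealth decays exponentially. If the rate is positive, an opinion is bought with probability tending to one as the horizon grows. For sufficiently wide position limits, the rate is negative exactly if the growth rate of expected utility with observable drift exceeds the Kelly rate based on prices. With such limits, every market of this type has an interval of risk aversions for which, with high probability, a poor agent becomes rich if there are no experts and is impoverished if there are.
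\end{abstract}

\section{Introduction}

Asset prices reveal their drift only slowly, and much of the literature on portfolio choice under partial observations is concerned with what an investor gains from other sources of information. For a drift driven by a finite Markov chain, the power utility problem was solved in \cite{BR04} when the chain is observed and in \cite{RB05} when only prices are. Expert opinions which arrive free of charge were added in \cite{FGW}, and \cite{GKW} shows in a Gaussian model that frequent opinions reveal the drift. Knochenhauer, Merkel and Zhang \cite{KMZ} let the agent buy opinions at times and quality levels of her choice. They study the dynamic programming equation on a fixed horizon and construct optimal strategies under a regularity assumption. More recent models, in which the agent controls a continuously observed signal, can be found in \cite{LWX,PZ}.

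In \cite{KMZ} every opinion costs at least a fixed amount, so there is a region of the state space in which nothing can be bought. In this article we ask what the market for opinions does to an agent who starts deep inside this region and has a long horizon. Turnpike theorems \cite{DRB,GKRX} state that, in a growing frictionless market, long-horizon portfolios are determined by risk aversion at large wealth. As our agent has constant relative risk aversion $\alpha$, one might expect her to trade like an uninformed investor with risk aversion $\alpha$ until the fee is within reach. This turns out to be false, however poor she is.

To describe what happens instead, let $\alpha\in(0,1)$ and $\theta:=1-\alpha$. We assume throughout that fees do not depend on time, that the chain is irreducible with distinct drifts, and that the constrained Merton portfolios of the regimes are not all equal. Write $\lambda$ for the exponential growth rate of the optimal expected utility when the chain is observed. Write $\Lambda(\beta)$ for the largest growth rate of the $\beta$-th moment of wealth attainable from prices alone. There is a unique $\gamma>\theta$ with
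\begin{equation}\label{eq:gamma}
 \Lambda(\gamma)=\lambda,
\end{equation}
and we show that the value function for horizon $T$, wealth $w$ and prior $p$ satisfies
\[
 V(T,w,p)\asymp w^\theta e^{\Lambda(\theta)T}+\min\{w^\theta,w^\gamma\}e^{\lambda T}
\]
with constants independent of $(T,w,p)$. Where $w$ is small and the second term dominates, nearly optimal portfolios approach the long-run optimal portfolio of an uninformed investor with risk aversion $1-\gamma<\alpha$.

The sign of the growth rate $g(\gamma)$ of this portfolio decides what becomes of the agent. If $g(\gamma)>0$, she buys an opinion with probability tending to one as $T\to\infty$. If $g(\gamma)<0$, there is $\kappa>0$ such that, with probability $1-O(w^\kappa)$ uniformly in $T$, she never buys one and her wealth stays below $(we^{-t})^\kappa$ at all times $t\le T$. For sufficiently wide position limits we find that $\gamma<1$ and
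\begin{equation}\label{eq:criterion}
 g(\gamma)=\frac{g_{\mathrm K}-\lambda}{1-\gamma},
\end{equation}
where $g_{\mathrm K}$ is the Kelly growth rate based on prices. Without experts, the same agent becomes exponentially rich whenever $\Lambda(\theta)<g_{\mathrm K}$. We deduce that in every market as above, with wide limits, there is an interval of risk aversions for which the presence of the experts is what impoverishes her. She still gains in expected utility, but the gain comes from rare paths. We do not treat the borderline case $g(\gamma)=0$ or risk aversions $\alpha\ge1$.

Some of the underlying ideas are classical. That non-concavities induce gambling goes back to \cite{FS}; see \cite{VH} for a dynamic model. The effect of information costs on the distribution of wealth is studied in \cite{GJ,Peress}. The closest precursor of \eqref{eq:gamma} is the work of Browne \cite{Browne}, who maximizes the discounted reward for reaching a wealth target in a Black--Scholes market and obtains a power function whose exponent is fixed by the discount rate. Our problem has neither a target nor a discount rate. Both arise from the opinions, and the state includes a degenerate filter. To our knowledge, neither the effective risk aversion $1-\gamma$ nor the criterion \eqref{eq:criterion} has appeared in the literature on costly information.

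The model is set up in Section~\ref{sec:model}. Section~\ref{sec:uninformed} treats the long-run problem without experts, which is an ergodic risk-sensitive control problem; see \cite{Pham} for a survey. We need it for all exponents $\beta>0$, including the risk-seeking ones, and no smooth solution of the ergodic equation is at hand. We use convexity in the prior to obtain a unique optimal feedback. We then prove a Liouville property by following the filter along steep price moves. Section~\ref{sec:value} contains the estimates for $V$ and the turnpike theorem, and the poverty trap is established in Section~\ref{sec:trap}. Two routine dynamic programming arguments are given in Appendix~\ref{app}. We do not assume that optimal strategies exist.

\section{Formulation of the Long-Horizon Problem}\label{sec:model}

We use the model of \cite{KMZ} with time-independent fees. Let $\Delta$ be the simplex of probability vectors in $\R^N$. Under $\P_p$, the process $Y$ is a Markov chain on the unit vectors $e_1,\dots,e_N$ with initial law $p\in\Delta$ and rate $Q_{nj}$ of jumping from $e_n$ to $e_j$. The interest rate is zero, and the cumulative return of the risky asset is
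\[
 R_t=\int_0^t\mu^\intercal Y_s\,\rd s+\sigma B_t,
\]
where $\mu\in\R^N$, $\sigma>0$, and $B$ is a Brownian motion independent of $Y$. The $k$-th opinion, bought at time $\tau_k$ with quality $q_k\in[0,1)$, is
\[
 q_k\mu^\intercal Y_{\tau_k}+(1-q_k)\cN_k.
\]
Here the $\cN_k$ are i.i.d.\ with density $\phi$ and independent of $(Y,B)$. The fee is $K(q_k)$ for a continuous function $K:[0,1)\to[K_{\min},\infty)$, where $K_{\min}>0$. Several opinions may be bought at once. The fraction $\pi_t$ of wealth held in the risky asset lies in a compact interval $\Pi=[\underline\pi,\overline\pi]$ containing $0$.

A strategy $u=(\pi,\tau,q)$ is a non-anticipative measurable functional of the returns and the opinions received so far, such that the wealth process
\[
 \rd W_t=\pi_tW_t\,\rd R_t-\sum_kK(q_k)\delta_{\tau_k}(\rd t),\qquad W_{0-}=w,
\]
remains non-negative. This is enforced path by path by cancelling unaffordable purchases, so a strategy can be run from any prior. We write $\cY^u$ for the observation filtration and $p^u_t$ for the law of $Y_t$ given $\cY^u_t$. With $\cE$ denoting the stochastic exponential, put $X^\pi:=\cE(\int\pi\,\rd R)$. Then $W\le wX^\pi$, with equality before $\tau_1$. As $\Pi$ is bounded, $\sup_{t\le L}|\log X_t^\pi|$ has exponential moments of all orders for each $L$, uniformly in $u$ and $p$.

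Let $\alpha\in(0,1)$, $\theta:=1-\alpha$ and $U(w):=w^\theta/\theta$. With $T$ the remaining time, we set
\[
 \cJ(u;T,w,p):=\E_p[U(W_T)],\qquad V(T,w,p):=\sup_u\cJ(u;T,w,p).
\]
The trading strategies based on prices alone form the set $\cA^\circ$, and $V^\circ$ is the value function if no opinions can be bought. Each $u$ determines a rule $\pi^\circ\in\cA^\circ$, namely the one it follows as long as no opinion has been received. Thus $\pi=\pi^\circ$ before $\tau_1$. For $\beta>0$ define
\[
 H_\beta(\pi,m):=\beta\pi m+\tfrac12\beta(\beta-1)\sigma^2\pi^2,\qquad H^*_\beta(m):=\max_{\pi\in\Pi}H_\beta(\pi,m)\ge0.
\]
The Merton fraction of regime $n$ is the maximizer of $H_\theta(\cdot,\mu^n)$, that is, the point of $\Pi$ closest to $\mu^n/(\alpha\sigma^2)$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The chain is irreducible, $N\geq2$, the drifts $\mu^1,\dots,\mu^N$ are distinct, and the Merton fractions are not all equal.
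\end{assumption}

If the last condition fails, information on $Y$ is worthless. Below, $c$ and $C$ are positive constants which may change from line to line but never depend on $T$, $w$, $p$ or the strategy.

We first recall the case of an observable chain \cite{BR04}. The matrix $Q_\theta:=Q+\diag(H^*_\theta(\mu^n))_n$ has a Perron eigenvalue $\lambda$, which is positive since some Merton fraction is non-zero. Moreover, $e^{-\lambda T}e^{TQ_\theta}(1,\dots,1)^\intercal$ converges to a positive eigenvector $\xi$. Let $\pi^F_t$ be the Merton fraction of the regime $Y_t$. By It\^o's formula, the process
\begin{equation}\label{eq:Gamma}
 \Gamma^\pi_t:=(X^\pi_t)^\theta e^{-\lambda t}\xi^\intercal Y_t
 \quad\text{has drift at most}\quad
 -\tfrac12\theta\alpha\sigma^2|\pi_t-\pi^F_t|^2\,\Gamma_t^\pi,
\end{equation}
and it is a martingale for $\pi=\pi^F$. The value function with observable chain is $V^F(T,w,p)=U(w)p^\intercal e^{TQ_\theta}(1,\dots,1)^\intercal$, so that
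\[
 V^\circ\le V\le V^F\qquad\text{and}\qquad cw^\theta e^{\lambda T}\le V^F(T,w,p)\le Cw^\theta e^{\lambda T}.
\]
The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:dpp}
The map $(T,x,p)\mapsto\log V(T,e^x,p)$ is uniformly continuous on $[0,\infty)\times\R\times\Delta$. For every strategy $u$ and every $\cY^u$-stopping time $\zeta\le T$,
\begin{equation}\label{eq:dpp}
 \E_p[U(W_T)|\cY^u_\zeta]\le V(T-\zeta,W_\zeta,p^u_\zeta),\qquad
 \E_p[V(T-\zeta,W_\zeta,p^u_\zeta)]\le V(T,w,p).
\end{equation}
\end{lemma}

Let $p_t$ denote the filter based on prices alone, and put $\zeta_k:=\inf\{t:W_t\ge k\}$ and $k_0:=K_{\min}/2$. If $w<k\le k_0$, nothing can be bought on $[0,\zeta_k]$. Hence \eqref{eq:dpp} gives
\begin{equation}\label{eq:exit}
 V(T,w,p)=\sup_{\pi\in\cA^\circ}\E_p\bigl[V(T-\zeta,wX^\pi_\zeta,p_\zeta)\bigr],\qquad\zeta=t\wedge\zeta_k,\quad t\le T.
\end{equation}

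\section{Long-Run Investment without Expert Opinions}\label{sec:uninformed}

Let $\Q$ be the measure on the price filtration under which $R/\sigma$ is a Brownian motion. The Zakai equation
\[
 \rd\rho_t=Q^\intercal\rho_t\,\rd t+\sigma^{-2}\diag(\mu)\rho_t\,\rd R_t,\qquad\rho_0=p,
\]
has the solution $\rho_t=J_tp$, where the random matrix $J_t$ has strictly positive entries for $t>0$ by irreducibility; see \cite{BCL}. With $|\cdot|$ the $\ell^1$-norm, $|\rho_t|$ is the density of $\P_p$ with respect to $\Q$ up to time $t$, and $p_t=\rho_t/|\rho_t|$. In particular, $p_t$ is in the interior of $\Delta$ for $t>0$.

The filter is a Feller process on $\Delta$, and it has a unique invariant law $\fm$ because the pair $(Y_t,p_t)$ does \cite[Theorem~1.1]{Chi}. As $\Delta$ is compact, it follows for every continuous $f$ that
\begin{equation}\label{eq:ergodic}
 \frac1t\int_0^tf(p_s)\,\rd s\to\int f\,\rd\fm\quad\text{in }L^1(\P_p),\text{ uniformly in }p.
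\end{equation}

\subsection{The Eigenvalue Problem and its Optimal Feedback}

Let $\cC$ be the cone of convex, positively homogeneous, componentwise non-decreasing functions on $[0,\infty)^N$. Each $f\in\cC$ is subadditive, and hence Lipschitz with constant $\|f\|:=\max_\Delta f=\max_nf(e_n)$. For $\beta>0$ we define operators on $\cC$ by
\[
 \cS^\beta_tf(\rho):=\sup_{\pi\in\cA^\circ}\E^\Q\bigl[(X^\pi_t)^\beta f(J_t\rho)\bigr].
\]
For $p\in\Delta$ this equals $\sup_\pi\E_p[(X_t^\pi)^\beta f(p_t)]$. These operators form a semigroup by the dynamic programming principle for the controlled diffusion $(X^\pi,\rho)$; see \cite[Chapter~3]{Krylov}. The following lemma is also proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:eigen}
For each $\beta>0$ there are $\Lambda(\beta)\ge0$ and $h_\beta\in\cC$, strictly positive on $\Delta$, with $\cS^\beta_th_\beta=e^{\Lambda(\beta)t}h_\beta$ for all $t\ge0$. In particular,
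\[
 ce^{\Lambda(\beta)t}\le\sup_{\pi\in\cA^\circ}\E_p[(X^\pi_t)^\beta]\le Ce^{\Lambda(\beta)t},\qquad t\ge0.
\]
\end{lemma}

We fix such an $h_\beta$ and turn to the associated portfolio.

\begin{proposition}\label{prop:feedback}
For each $\beta>0$ there is a Borel map $\pi_\beta:\Delta\to\Pi$ with the following properties, where $X^{[\beta]}$ stands for $X^\pi$ with $\pi_t=\pi_\beta(p_t)$.
\begin{enumerate}[label=\roman*)]
\item The process $(X^\pi_t)^\beta e^{-\Lambda(\beta)t}h_\beta(p_t)$ is a $\P_p$-supermartingale for every $\pi\in\cA^\circ$, and a martingale for $X^\pi=X^{[\beta]}$.
\item For all $L,\eps>0$ there is $\delta>0$ such that, for all $p\in\Delta$ and $\pi\in\cA^\circ$,
\[
 \E_p[(X^\pi_L)^\beta h_\beta(p_L)]\ge(1-\delta)e^{\Lambda(\beta)L}h_\beta(p)
 \quad\Longrightarrow\quad
 \E_p\int_0^L|\pi_t-\pi_\beta(p_t)|^2\rd t\le\eps.
\]
\item As $t\to\infty$, $t^{-1}\E_p[\log X^{[\beta]}_t]$ converges to a constant $g(\beta)$, uniformly in $p$.
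\end{enumerate}
If $\beta>1$, then $\pi_\beta$ takes only the values $\underline\pi$ and $\overline\pi$.
\end{proposition}

\begin{proof}
We drop $\beta$ from $h$, $H$ and $\Lambda$.

Step 1. Construction of the feedback. Let $a(\rho)$ be a Borel selection of the subdifferential of $h$ on the open orthant which is constant on rays. Then $0\le a^n\le\|h\|$ and $h(\rho')\ge a(\rho)^\intercal\rho'$, with equality for $\rho'=\rho$. For interior $p$ define a probability vector $\chi(p)$ and its mean drift by
\begin{equation}\label{eq:m}
 \chi^n(p):=\frac{p^na^n(p)}{h(p)}\le Cp^n,\qquad m(p):=\mu^\intercal\chi(p).
\end{equation}
Let $\pi_\beta(p)$ be the largest maximizer of $H(\cdot,m(p))$ on $\Pi$, and put $\pi_\beta:=\overline\pi$ on the boundary of $\Delta$. For $\beta>1$ every maximizer is an endpoint of $\Pi$ by strict convexity.

The process $h(\rho_t)-\int_0^ta(\rho_s)^\intercal\rd\rho_s$ is non-decreasing; compare \cite{Bouleau}. To see this, sum the subgradient inequality along a partition. Along suitably shifted dyadic partitions, the resulting step integrands converge to $a(\rho)$ in $L^2(\rd t\otimes\Q)$ \cite[Problem~3.2.5]{KS}, so the sums converge to the stochastic integral. Thus $h(\rho_t)$ is a positive continuous semimartingale whose local martingale part under $\Q$ is $\sigma^{-2}\int h(\rho_t)m_t\,\rd R_t$, where $m_t:=m(p_t)$. The product rule now gives
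\begin{equation}\label{eq:product}
 (X^\pi_t)^\beta e^{-\Lambda t}h(\rho_t)
 =h(p)Z^\pi_t\exp\Bigl(-A_t-\int_0^t\bigl[H^*(m_s)-H(\pi_s,m_s)\bigr]\rd s\Bigr).
\end{equation}
Here $Z^\pi:=\cE(\int(\beta\pi+\sigma^{-2}m)\,\rd R)$ is a $\Q$-martingale, and $A$ is a continuous process of finite variation which starts at zero and does not depend on $\pi$.

By Lemma~\ref{lem:eigen}, the left-hand side is a $\Q$-supermartingale. Choosing $\pi_t=\pi_\beta(p_t)$ shows that $A$ is non-decreasing. Along a maximizing sequence $\pi^k$ for $\cS_L^\beta h(p)$, the expectation of \eqref{eq:product} at time $L$ tends to $h(p)$, while $\log Z^{\pi^k}_L$ is bounded in $L^2(\Q)$. Hence the exponent tends to zero in probability. It follows that $A=0$, which proves i), and that
\begin{equation}\label{eq:regret}
 H^*(m)-H(\pi^k,m)\to0\quad\text{in }\rd t\otimes\Q\text{-measure on }[0,L].
\end{equation}

Step 2. We show that $H(\cdot,m_t)$ has a unique maximizer $\rd t\otimes\Q$-almost everywhere. This is clear for $\beta<1$. For $\beta\ge1$, uniqueness fails only if $m_t=m_0:=\frac12(1-\beta)\sigma^2(\underline\pi+\overline\pi)$, so we must show that $I:=\{t>0:m_t=m_0\}$ is almost surely a null set.

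Since $J_1e_n$ has positive entries, $h(J_1(\rho+\eps e_n))>h(J_1\rho)$ for $\eps>0$. Using at $\rho+\eps e_n$ the strategy which is optimal at $\rho$, we see that $h$ is strictly increasing in each coordinate. Therefore $\chi_t:=\chi(p_t)$ has positive entries.

Fix a path and $t\in I$. For small $\delta>0$ with $t+\delta\in I$, put, componentwise,
\[
 v:=\log\rho_{t+\delta}-\log\rho_t=\sigma^{-2}(R_{t+\delta}-R_t)\mu+O(\delta).
\]
The subgradient inequalities at $\rho_t$ and $\rho_{t+\delta}$, the latter combined with Jensen's inequality, yield
\[
 \log\sum_n\chi^n_te^{v^n}\le\log\frac{h(\rho_{t+\delta})}{h(\rho_t)}\le\chi_{t+\delta}^\intercal v.
\]
Subtract $\chi_t^\intercal v$. The left-hand side is then at least a constant times the variance of $v$ under $\chi_t$. On the right-hand side, $(\chi_{t+\delta}-\chi_t)^\intercal\mu=0$. Since $\mu$ has positive variance under $\chi_t$, we obtain
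\[
 |R_{t+\delta}-R_t|^2=O\bigl(|\chi_{t+\delta}-\chi_t|\,\delta+\delta^2\bigr).
\]
Almost every $t\in I$ is a density point of $I$ and a Lebesgue point of $s\mapsto\chi_s$. At such $t$,
\[
 \frac1r\int_0^r\bigl(1\wedge\delta^{-1/2}|R_{t+\delta}-R_t|\bigr)\,\rd\delta\to0\quad\text{as }r\downarrow0.
\]
For fixed $t$ this convergence has probability zero, because the average is strictly positive and, by Brownian scaling, its law does not depend on $r$. By Fubini's theorem, $I$ is a null set.

Step 3. Conclusion. Write $\pi^{(p)}_t:=\pi_\beta(J_tp/|J_tp|)$. Consider priors $\bar p_k\to p$ and strategies $\pi^k$ which satisfy the hypothesis of ii) at $\bar p_k$ with $\delta_k\to0$. The maps $p\mapsto\E^\Q[(X_L^\pi)^\beta h(J_Lp)]$ are Lipschitz uniformly in $\pi$, so both $\pi^k$ and $\pi^{(\bar p_k)}$ are maximizing sequences at $p$. By \eqref{eq:regret} and Step 2, both converge to $\pi^{(p)}$ in measure. The densities $|J_L\bar p_k|$ are bounded in $L^2(\Q)$, so ii) follows from the compactness of $\Delta$.

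The same convergence shows that $\psi(p):=\E_p[\log X^{[\beta]}_1]$ is continuous. By the Markov property, $\E_p[\log X_t^{[\beta]}]=\int_0^t\E_p[\psi(p_s)]\,\rd s+O(1)$. Hence iii) follows from \eqref{eq:ergodic}.
\end{proof}

We can now introduce the exponent which governs the poor agent. Put $\lambda^\circ:=\Lambda(\theta)$.

\begin{lemma}\label{lem:gamma}
The function $\Lambda$ is convex, $\lambda^\circ<\lambda$, and \eqref{eq:gamma} has a unique solution $\gamma>\theta$. Moreover,
\[
 x_*:=\frac{\lambda-\lambda^\circ}{\gamma-\theta}>\frac{\lambda^\circ}{\theta}.
\]
\end{lemma}

\begin{proof}
Convexity follows from H\"older's inequality. Holding a constant position and restricting to the event that $Y$ stays in $e_n$, we find
\begin{equation}\label{eq:Lambda-lower}
 \Lambda(\beta)\ge Q_{nn}+H^*_\beta(\mu^n),
\end{equation}
which tends to infinity with $\beta$. Next, let $f(\rho):=\xi^\intercal\rho$. By \eqref{eq:Gamma}, $\cS_1^\theta f\le e^\lambda f$, and equality at some $p\in\Delta$ would make $\pi^F$ a limit in measure of elements of $\cA^\circ$. This is impossible, since $p_t$ is interior and the Merton fractions are not all equal. By compactness, $\cS^\theta_1f\le(1-c)e^\lambda f$, and iteration gives $\lambda^\circ<\lambda$. Existence and uniqueness of $\gamma$ follow.

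The last claim is equivalent to $\lambda>r\lambda^\circ$ with $r:=\gamma/\theta>1$, so we may assume $\lambda^\circ>0$. The martingale $M_t:=(X^{[\theta]}_t)^\theta e^{-\lambda^\circ t}h_\theta(p_t)/h_\theta(p)$ has mean one. Fix $L$ so large that $M_L\le1/2$ on $\{X_L^{[\theta]}\le2\}$. This event has $\Q$-probability at least $1/2$, since $X^{[\theta]}$ is a $\Q$-martingale. As $\E^\Q[1/|\rho_L|]$ is bounded, its $\P_p$-probability is bounded below uniformly in $p$. The inequality $y^r\ge1+r(y-1)+c\ind_{\{y\le1/2\}}$ thus gives $\E_p[M_L^r]\ge1+c$ for all $p$. By the Markov property, $\E_p[M_{jL}^r]\ge(1+c)^j$, and hence $\Lambda(\gamma)>r\lambda^\circ$.
\end{proof}

Note that $\gamma$, $\pi_\gamma$ and $g(\gamma)$ depend neither on $K$ nor on $\phi$.

\subsection{A Liouville Property}

Bounds up to constant factors do not identify a portfolio, because the value function could oscillate between them. The next result is used to exclude this.

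\begin{proposition}\label{prop:liouville}
Let $\beta>0$, and let $G:\R\times\Delta\to(0,\infty)$ be uniformly continuous and attain its supremum and its infimum. Suppose that, for all $t$, $x$ and $p$,
\begin{equation}\label{eq:liouville}
 h_\beta(p)G(x,p)=e^{-\Lambda(\beta)t}\sup_{\pi\in\cA^\circ}\E_p\bigl[(X^\pi_t)^\beta h_\beta(p_t)G(x+\log X^\pi_t,p_t)\bigr].
\end{equation}
Then $G$ is constant.
\end{proposition}

\begin{proof}
Step 1. We show that, if $(x,p)$ is a global minimum or maximum of $G$, then almost surely
\begin{equation}\label{eq:propagate}
 G(x+\log X_t^{[\beta]},p_t)=G(x,p),\qquad t\ge0.
\end{equation}
At a minimum, insert $X^{[\beta]}$ into \eqref{eq:liouville} and use the martingale property in Proposition~\ref{prop:feedback}. At a maximum, a maximizing sequence for \eqref{eq:liouville} is also maximizing for $\cS^\beta_th_\beta(p)$. By Proposition~\ref{prop:feedback}~ii) and uniform integrability, $X^{[\beta]}$ therefore attains the supremum in \eqref{eq:liouville}. In both cases \eqref{eq:propagate} follows for each $t$, and then for all $t$ by continuity. In particular, both extrema are attained at points with interior $p$.

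Step 2. We find $s\in\{-1,1\}$ and $c_0>0$ such that $s\pi_\beta\ge c_0$ at all interior points near $e_i$, where $i$ maximizes $s\mu^n$. Let $\mu^+$ and $\mu^-$ be the largest and the smallest drift. Suppose that $H_\beta(\cdot,\mu^+)$ has a maximizer $\pi^+\le0$ and $H_\beta(\cdot,\mu^-)$ has a maximizer $\pi^-\ge0$. Adding the two optimality inequalities gives $\pi^+\ge\pi^-$, so that $\pi^\pm=0$ and $H^*_\beta(\mu^\pm)=0$. This contradicts the existence of a non-zero Merton fraction. Hence all maximizers at $\mu^+$ are positive, or all maximizers at $\mu^-$ are negative. By \eqref{eq:m}, $m(p)\to\mu^n$ as $p\to e_n$, and the claim follows from upper semi-continuity of the set of maximizers.

Step 3. Conclusion. Let $(x,p)$ be a global extremum with interior $p$. For large $k$ let $\Q^k$ be the measure, equivalent to $\P_p$ up to time $1$, under which $R_t=skt+\sigma B'_t$ for a Brownian motion $B'$. Since $s(\mu^n-\mu^i)<0$ for $n\ne i$, It\^o's formula shows that $r_t:=\sum_{n\ne i}\rho^n_t/\rho^i_t$ satisfies
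\[
 \rd r_t=b_t\,\rd t+r_tz_t\,\rd B'_t,\qquad b_t\le C-ckr_t,\quad|z_t|\le C,
\]
with constants independent of $k$. With $Z:=\cE(\int z\,\rd B')$, variation of constants yields
\[
 r_t\le\frac{\sup_{[0,1]}Z}{\inf_{[0,1]}Z}\Bigl(r_0e^{-ckt}+\frac{C}{ck}\Bigr),\qquad t\le1.
\]
Thus $\sup\{|p_t-e_i|:k^{-1/2}\le t\le1\}\to0$ in $\Q^k$-probability. Moreover, $\log X_t^{[\beta]}$ equals $k\int_0^ts\pi_\beta(p_v)\,\rd v$ up to an error whose supremum over $[0,1]$ is bounded in probability. By Step 2, $x+\log X^{[\beta]}$ is therefore $O(\sqrt k)$ at time $k^{-1/2}$ and at least $c_0k/2$ at time $1$, with probability tending to one. In between, it crosses the level $k^{3/4}$. By \eqref{eq:propagate} and uniform continuity, $G(k^{3/4},e_i)\to G(x,p)$. This applies to the maximum and to the minimum, so they coincide.
\end{proof}

\section{The Value Function for Long Horizons}\label{sec:value}

\subsection{Bounds which are Uniform in the Horizon}

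We begin with a wealthy agent. Her wealth grows exponentially on the paths that matter for expected utility, while a polynomially growing number of opinions makes her total tracking error small.

\begin{proposition}\label{prop:rich}
As $w\to\infty$, $V(T,w,p)/V^F(T,w,p)\to1$ uniformly in $T\ge0$ and $p\in\Delta$.
\end{proposition}

\begin{proof}
The numbers $\E[\arctan((\mu^n+\cN_1)/2)]$ are distinct. By Chebyshev's inequality, $b$ simultaneous opinions of quality $1/2$ therefore identify the regime with error probability at most $C/b$, conditionally on $(Y,B)$.

Fix an integer $j_0\ge2$ and put $b_j:=(j+j_0)^2$. At each time $j+i/b_j$, where $j\ge0$ and $0\le i<b_j$, buy $b_j$ opinions and hold the Merton fraction of the estimated regime until the next purchase. Let $\pi$ be the resulting portfolio if the budget is ignored, and write $X:=X^\pi$ and $X^F:=X^{\pi^F}$. The actual strategy stops at the first unaffordable purchase. With $A_T:=K(1/2)\sum_{\tau_k\le T}1/X_{\tau_k}$, its terminal wealth is $X_T(w-A_T)$ on $\{A_T\le w\}$.

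Let $\hat\P$ have density $\Gamma_T/\Gamma_0$ with respect to $\P_p$, where $\Gamma:=\Gamma^{\pi^F}$. Under $\hat\P$, the chain has rates $Q_{nj}\xi^j/\xi^n$, the process $B$ has a bounded drift, and the noise keeps its law and its independence of $(Y,B)$. Hence $\hat\P[\pi_t\ne\pi^F_t]\le C/b_j$ for $t\in[j,j+1)$. Summing over $j$ and applying Doob's inequality gives
\[
 \hat\E\Bigl[\sup_{t\le T}|\log(X_t/X^F_t)|\Bigr]\le Cj_0^{-1/2}.
\]
Let $\eps\in(0,1/2)$. As $\Gamma_0/\Gamma$ is a $\hat\P$-martingale, we have $\Gamma\ge\eps\Gamma_0$ on $[0,T]$ with $\hat\P$-probability at least $1-\eps$. For $j_0$ large, depending only on $\eps$, there is thus an event $E$ with $\hat\P[E]\ge1-2\eps$ on which
\[
 X_t\ge(1-\eps)X_t^F\ge c_\eps e^{\lambda t/\theta},\qquad t\le T.
\]
On $E$ we have $A_T\le C_\eps\sum_jb_j^2e^{-\lambda j/\theta}$, and this bound is finite and independent of $T$. For large $w$ it follows that $W_T\ge(1-\eps)^2wX^F_T$ on $E$. Finally, $\E_p[(X_T^F)^\theta\ind_{E^c}]\le Ce^{\lambda T}\hat\P[E^c]$, so that $V\ge(1-C\eps)V^F$.
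\end{proof}

To carry this down to small wealth, we use the functions
\[
 F_\beta(T,w,p):=w^\beta e^{\Lambda(\beta)T}h_\beta(p).
\]
By Proposition~\ref{prop:feedback}, $F_\beta(T-t,wX^\pi_t,p_t)$ is a supermartingale for all $\pi\in\cA^\circ$ and a martingale for $X^{[\beta]}$. Equation \eqref{eq:gamma} says that $F_\gamma$ and $V^F$ grow at the same rate in $T$.

\begin{theorem}\label{th:bounds}
For all $T\ge0$, $w>0$ and $p\in\Delta$,
\[
 c\le\frac{V(T,w,p)}{w^\theta e^{\lambda^\circ T}+\min\{w^\theta,w^\gamma\}e^{\lambda T}}\le C
 \qquad\text{and}\qquad
 0\le(V-V^\circ)(T,w,p)\le Cw^\gamma e^{\lambda T}.
\]
\end{theorem}

\begin{proof}
The inequality $V\le V^\circ+CF_\gamma$ holds for $w\ge k_0$ because $V\le V^F$, and for $T=0$ because then $V=V^\circ$. Its right-hand side is a supermartingale along every $\pi\in\cA^\circ$, so \eqref{eq:exit} extends it to $w<k_0$. Since $V^\circ$ is comparable to $w^\theta e^{\lambda^\circ T}$ and $V\le V^F$, both upper bounds follow.

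By Proposition~\ref{prop:rich} there is $k_1$ such that $V\ge V^F/2$ for $w\ge k_1$. Hence $V\ge cF_\gamma$ for $w=k_1$. As $\gamma>\theta$, the same holds for $T=0$ and $w\le k_1$. Starting from $w<k_1$, follow $\pi_\gamma$ without purchases until $T\wedge\zeta_{k_1}$. Then \eqref{eq:dpp} and the martingale property give $V\ge cF_\gamma$ for all $w\le k_1$. Together with $V\ge V^\circ$, this proves the lower bounds.
\end{proof}

In particular, the experts are irrelevant to first order if $w\ll e^{-x_*T}$. We next consider the range $e^{-x_*T}\ll w\ll1$.

\subsection{Exact Asymptotics and the Turnpike of the Poor Agent}

\begin{theorem}\label{th:exact}
There is $c_*>0$ with the following property. For every $\eps>0$ there are $k,C_\eps>0$ such that
\begin{equation}\label{eq:exact}
 |V-c_*F_\gamma|\le\eps F_\gamma+C_\eps F_\theta\quad\text{on }[0,\infty)\times(0,k]\times\Delta.
\end{equation}
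\end{theorem}

\begin{proof}
Step 1. We show that $\Phi(w,p):=\lim_{T\to\infty}e^{-\lambda T}V(T,w,p)$ exists. Let $b>w$. Wealth has no upward jumps, so $W_{\zeta_b}=b$ whenever $\zeta_b$ is finite. By \eqref{eq:dpp}, $V(T,w,p)$ differs from
\[
 \sup_u\E_p\bigl[V(T-\zeta_b,b,p^u_{\zeta_b})\ind_{\{\zeta_b\le T\}}\bigr]
\]
by at most $U(b)$. By Proposition~\ref{prop:rich}, this supremum lies between $1-\eps_b$ and $1$ times the same expression with $V^F$ in place of $V$, where $\eps_b\to0$ as $b\to\infty$. Now
\[
 e^{-\lambda T}V^F(T-t,b,p')\ind_{\{t\le T\}}\to U(b)e^{-\lambda t}\xi^\intercal p'\quad\text{as }T\to\infty,
\]
uniformly in $(t,p')$. So the expression with $V^F$, multiplied by $e^{-\lambda T}$, converges. The lower limit of $e^{-\lambda T}V(T,w,p)$ is therefore at least $1-\eps_b$ times the upper limit, and we let $b\to\infty$.

By Lemma~\ref{lem:dpp} and $e^{-\lambda T}V\le Cw^\theta$, the convergence is uniform on $(0,k_0]\times\Delta$. Passing to the limit in \eqref{eq:exit} yields
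\begin{equation}\label{eq:Phi}
 \Phi(w,p)=\sup_{\pi\in\cA^\circ}\E_p\bigl[e^{-\lambda\zeta}\Phi(wX^\pi_\zeta,p_\zeta)\bigr],\qquad\zeta=t\wedge\zeta_k,\quad w<k\le k_0.
\end{equation}

Step 2. We show that $G(x,p):=\Phi(e^x,p)/(e^{\gamma x}h_\gamma(p))$ tends to a constant $c_*>0$ as $x\to-\infty$, uniformly in $p$. For $x\le\log k_0$, the function $G$ is bounded, bounded away from zero and uniformly continuous, by Theorem~\ref{th:bounds} and Lemma~\ref{lem:dpp}. Let $\overline G(x)$ and $\underline G(x)$ be its maximum and minimum over $p$. In \eqref{eq:Phi}, the event $\{\zeta_k>t\}$ contributes at most $Ce^{-\lambda t}$. Using Proposition~\ref{prop:feedback}~i) and letting $t\to\infty$, we obtain
\[
 \underline G(\log k)\le G(\log w,p)\le\overline G(\log k),\qquad w<k\le k_0.
\]
Hence $\underline G$ and $\overline G$ are monotone and have limits $0<\underline c\le\overline c$ at $-\infty$.

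By the Arzel\`a--Ascoli theorem, $G(x_j+\cdot,\cdot)$ converges locally uniformly along some sequence $x_j\to-\infty$. The limit is uniformly continuous, and for every $x$ its minimum and maximum over $p$ are $\underline c$ and $\overline c$. Now take $k=k_0$ and $w=e^{x_j+x}$ in \eqref{eq:Phi} and divide by $w^\gamma$. Since $\P_p[\zeta_{k_0}\le t]\to0$ uniformly in $\pi$, the moment bounds on $X^\pi$ show that the limit satisfies \eqref{eq:liouville} with $\beta=\gamma$. Proposition~\ref{prop:liouville} gives $\underline c=\overline c=:c_*$.

Step 3. Conclusion. By the first two steps there are $k\le k_0$ and $T_0$ such that $|V-c_*F_\gamma|\le\eps F_\gamma$ for $w=k$ and $T\ge T_0$. For large $C_\eps$, \eqref{eq:exact} thus holds whenever $w=k$ or $T=0$. Apply \eqref{eq:exit} with $t=T$. The upper bound on $V$ follows because $F_\gamma$ and $F_\theta$ are supermartingales along every $\pi\in\cA^\circ$. The lower bound follows by choosing $\pi_\gamma$, along which $F_\gamma$ is a martingale and $-F_\theta$ is a submartingale.
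\end{proof}

For $\delta\in(0,1)$ we introduce the region
\[
 \cZ_\delta:=\bigl\{(T,w):0<w\le\delta,\ w^\theta e^{\lambda^\circ T}\le\delta w^\gamma e^{\lambda T}\bigr\}.
\]
For each $w\le\delta$, it contains $(T,w)$ for all sufficiently large $T$.

\begin{theorem}\label{th:turnpike}
For all $L,\eps>0$ there is $\delta>0$ such that the following holds. If $(T,w)\in\cZ_\delta$, $p\in\Delta$ and $\cJ(u;T,w,p)\ge(1-\delta)V(T,w,p)$, then $T>L$ and
\[
 \E_p\int_0^L|\pi_t-\pi_\gamma(p_t)|^2\,\rd t\le\eps.
\]
\end{theorem}

\begin{proof}
All limits are for $\delta\to0$ and are uniform in $(T,w,p,u)$. On $\cZ_\delta$ we have $T\to\infty$ and $F_\theta=o(F_\gamma)$, so that $V=(c_*+o(1))F_\gamma$ by Theorem~\ref{th:exact}. The event $E:=\{\sup_{t\le L}X_t^{\pi^\circ}\le\delta^{-1/2}\}$ has probability $1-o(1)$. On $E$, wealth stays below $\sqrt\delta$ up to time $L$, so nothing is bought and $\pi=\pi^\circ$.

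By \eqref{eq:dpp}, $(1-\delta)V(T,w,p)\le\E_p[V(T-L,W_L,p^u_L)]$. On $E$ we estimate the integrand by \eqref{eq:exact}. On $E^c$ we use $V\le C(F_\theta+F_\gamma)$, $W_L\le wX_L^\pi$ and the Cauchy--Schwarz inequality. This gives
\[
 (1-o(1))F_\gamma(T,w,p)\le\E_p\bigl[F_\gamma(T-L,wX_L^{\pi^\circ},p_L)\bigr],
\]
and Proposition~\ref{prop:feedback}~ii), applied to $\pi^\circ$, completes the proof.
\end{proof}

\section{The Poverty Trap}\label{sec:trap}

Theorem~\ref{th:turnpike} concerns a fixed time window. We now follow the agent over the whole horizon. Paths on which she is very poor contribute little to expected utility, so a small absolute tolerance is needed to constrain her behavior on them.

\begin{definition}
A strategy $u$ is nearly optimal for $(T,w,p)$ if $\cJ(u;T,w,p)\ge V(T,w,p)-we^{-T}$. For the problem without experts, we use the same definition with $V^\circ$ in place of $V$.
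\end{definition}

Nearly optimal strategies exist for every $w>0$, and optimal strategies are nearly optimal.

\subsection{The Dichotomy}

\begin{theorem}\label{th:trap}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=\roman*)]
\item If $g(\gamma)<0$, there are $\kappa,C>0$ such that, for all $T\geq0$, $w>0$, $p\in\Delta$ and every nearly optimal strategy,
\[
 \P_p\bigl[\tau_1>T\text{ and }W_t\le(we^{-t})^\kappa\text{ for all }t\le T\bigr]\ge1-Cw^\kappa.
\]
\item If $g(\gamma)>0$, then for all $w>0$, $p\in\Delta$ and any choice of nearly optimal strategies, $\P_p[\tau_1\le T]\to1$ as $T\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Step 1. A drift estimate. Write $X:=X^\pi$ and
\[
 M_t:=V(T-t,W_t,p^u_t),\qquad D_t:=M_t-\E_p[U(W_T)|\cY^u_t].
\]
By \eqref{eq:dpp}, $D_\zeta\ge0$ and $\E_p[D_\zeta]\le we^{-T}$ for every stopping time $\zeta\le T$. Let $s$ be the sign of $g(\gamma)$. By Proposition~\ref{prop:feedback}~iii), we can fix $L$ such that $s\,\E_{p'}[\log X_L^{[\gamma]}]\ge2$ for all $p'\in\Delta$. Put $t_j:=jL$.

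Call a time $t$ \emph{regular} if $(T-t,W_t)\in\cZ_\delta$ and $D_t\le\delta M_t$. At a regular time, the continuation of $u$ satisfies the hypotheses of Theorem~\ref{th:turnpike} with prior $p^u_t$. Hence we can fix $\delta\le\min\{1/2,k_0\}$ so small that, at regular times, $t+L<T$ and $s\,\E_p[\log(X_{t+L}/X_t)|\cY^u_t]\ge1$. Since $e^{-ay}\le1-ay+a^2y^2e^{|y|}$ for $a\in(0,1)$, there is a constant $a\in(0,1)$ such that
\begin{equation}\label{eq:drift}
 \E_p\bigl[(X_{t+L}/X_t)^{-sa}\big|\cY^u_t\bigr]\le e^{-a/2}\quad\text{on }\{t\text{ is regular}\}.
\end{equation}

Step 2. Proof of i) up to the first irregular time. We may assume that $w$ is small, and in particular that $w\le\delta^2$. Let $\zeta\le T$ be the first $t_j$ which is not regular. By \eqref{eq:drift} with $s=-1$, we have $\E_p[X_{t_j}^a\ind_{\{\zeta\ge t_j\}}]\le e^{-aj/2}$. Summing over the intervals $[t_j,t_{j+1}]$ gives $\E_p[\sup_{t\le\zeta}X_t^ae^{at/(4L)}]\le C$. Thus the event
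\[
 E:=\bigl\{wX_t\le\sqrt w\,e^{-t/(4L)}\text{ for all }t\le\zeta\bigr\}\in\cY_\zeta^u
\]
has probability at least $1-Cw^{a/2}$. On $E$ nothing is bought up to time $\zeta$, and $0<W_\zeta\le\delta$.

On $E$, there are two ways in which $\zeta$ can fail to be regular. The first is $M_\zeta<D_\zeta/\delta$. The second is $\delta W_\zeta^\gamma e^{\lambda(T-\zeta)}<W_\zeta^\theta e^{\lambda^\circ(T-\zeta)}$. In the latter case, rearranging and using Theorem~\ref{th:bounds} gives
\[
 W_\zeta\le Ce^{-x_*(T-\zeta)}\qquad\text{and}\qquad M_\zeta\le CW_\zeta^\theta e^{\lambda^\circ(T-\zeta)}.
\]
By Lemma~\ref{lem:gamma} there is $\theta'\in(0,\theta)$ with $\theta'x_*>\lambda^\circ$. Then
\[
 M_\zeta\le C\bigl(\sqrt w\,e^{-\zeta/(4L)}\bigr)^{\theta-\theta'}e^{-(\theta'x_*-\lambda^\circ)(T-\zeta)}\le C(we^{-T})^b
\]
for a constant $b\in(0,1]$. Combining the two cases, we obtain
\begin{equation}\label{eq:small}
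 \E_p[M_\zeta\ind_E]\le C(we^{-T})^b.
\end{equation}

Step 3. Proof of i) after the first irregular time. Put $\kappa:=\min\{a/2,b/2,1/(4L)\}$ and $\eta:=(we^{-T})^\kappa$. From time $\zeta$ on, the agent could follow $u$ until her wealth is at least $\eta$ and then stop. Therefore
\[
 U(\eta)\,\P_p\bigl[W_t\ge\eta\text{ for some }t\in[\zeta,T]\,\big|\,\cY^u_\zeta\bigr]\le M_\zeta.
\]
By \eqref{eq:small}, the intersection of this event with $E$ has probability at most $C(we^{-T})^{b-\kappa\theta}\le Cw^\kappa$. On the rest of $E$ we have $W_t\le(we^{-t})^\kappa$ for all $t\le T$. For small $w$ this bound is at most $k_0$, so no opinion is bought.

Step 4. Towards ii), we show that there are $L',c_1>0$ such that
\begin{equation}\label{eq:buy}
 w\ge\delta,\quad T\ge L',\quad\cJ(u;T,w,p)\ge\tfrac12V(T,w,p)
 \quad\Longrightarrow\quad\P_p[\tau_1\le L']\ge c_1.
\end{equation}
Indeed, Theorem~\ref{th:bounds}, \eqref{eq:dpp} and $V\le V^F$ give
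\[
 cw^\theta e^{\lambda T}\le\cJ(u;T,w,p)\le Cw^\theta e^{\lambda(T-L')}\E_p[X_{L'}^\theta]
\]
with constants independent of $L'$. Since $X=X^{\pi^\circ}$ up to $\tau_1$, we also have
\[
 \E_p[X_{L'}^\theta]\le Ce^{\lambda^\circ L'}+e^{CL'}\P_p[\tau_1\le L']^{1/2}.
\]
As $\lambda^\circ<\lambda$, a large $L'$ yields \eqref{eq:buy}.

Step 5. Proof of ii). Let $A_j$ be the event that $\tau_1>t_j$ and that every $t\in\{t_0,\dots,t_j\}$ satisfies
\[
 T-t\ge L+L',\qquad D_t\le\delta M_t,\qquad W_t^\theta e^{\lambda^\circ(T-t)}\le\delta W_t^\gamma e^{\lambda(T-t)}.
\]
Before $\tau_1$ we have $W_t=wX_t$ and $M_t\ge U(W_t)$. Since $\log X_t$ is bounded in probability and $\E_p[D_t]\le we^{-T}$, it follows for fixed $j$ that $\P_p[\tau_1>t_j]-\P_p[A_j]\to0$ as $T\to\infty$.

Put $y_j:=\E_p[W_{t_j}^{-a}\ind_{A_j}]$ and $z_j:=\P_p[A_j\cap\{W_{t_j}>\delta\}]$. Applying \eqref{eq:buy} to the continuation of $u$ at $t_j$ gives
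\[
 c_1\sum_jz_j\le\sum_j\P_p[t_j<\tau_1\le t_j+L']\le1+L'/L.
\]
On $A_j\cap\{W_{t_j}\le\delta\}$ the time $t_j$ is regular, so \eqref{eq:drift} with $s=1$ yields $y_{j+1}\le e^{-a/2}y_j+Cz_j$. Since $y_0\le w^{-a}$, we conclude that
\[
 \sum_j\P_p[A_j]\le\sum_j(\delta^ay_j+z_j)\le C(1+w^{-a}).
\]
The events $A_j$ decrease, so $\limsup_{T\to\infty}\P_p[\tau_1>t_j]\le C(1+w^{-a})/j$. Letting $j\to\infty$ proves ii).
\end{proof}

\subsection{An Explicit Criterion}

It remains to determine the sign of $g(\gamma)$ and to compare with the market without experts. Both questions involve the Kelly rate
\[
 g_{\mathrm K}:=\int_\Delta\max_{\pi\in\Pi}\Bigl(\pi\mu^\intercal p-\frac12\sigma^2\pi^2\Bigr)\fm(\rd p).
\]

\begin{theorem}\label{th:criterion}
Given $(Q,\mu,\sigma,\alpha)$, there is $\ell>0$ such that the following holds whenever $[-\ell,\ell]\subset\Pi$. The rate $\lambda$ is the Perron eigenvalue of $Q+\frac{1-\alpha}{2\alpha\sigma^2}\diag(\mu)^2$, the Kelly rate is $g_{\mathrm K}=\frac1{2\sigma^2}\int(\mu^\intercal p)^2\fm(\rd p)$, and
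\[
 \gamma<1,\qquad g(\gamma)=\frac{g_{\mathrm K}-\lambda}{1-\gamma}.
\]
In particular, case i) of Theorem~\ref{th:trap} applies if $\lambda>g_{\mathrm K}$, and case ii) applies if $\lambda<g_{\mathrm K}$. The same $\ell$ serves for all risk aversions in $[\alpha,1)$.
\end{theorem}

\begin{proof}
Pick $n$ with $\mu^n\ne0$. Choose $\beta\in(\theta,1)$ such that $Q_{nn}+\beta(\mu^n)^2/(2(1-\beta)\sigma^2)$ exceeds the Perron eigenvalue in the statement. This choice remains valid if $\alpha$ increases. Put $\ell:=\max_j|\mu^j|/((1-\beta)\sigma^2)$. Then the constraint binds neither for the Merton fractions nor for the Kelly portfolio, which gives the formulas for $\lambda$ and $g_{\mathrm K}$. By \eqref{eq:Lambda-lower}, $\Lambda(\beta)>\lambda$ and hence $\gamma<\beta$.

Since $m(p)$ is a convex combination of the drifts, it follows that $\pi_\gamma=m/((1-\gamma)\sigma^2)$ in the interior of $\Delta$. Thus $\gamma\pi_\gamma+\sigma^{-2}m=\pi_\gamma$, and the martingale $Z^\pi$ in \eqref{eq:product} is $X^{[\gamma]}$ itself. That identity becomes
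\[
 \bigl(X^{[\gamma]}_t\bigr)^{1-\gamma}=e^{-\lambda t}|\rho_t|\frac{h_\gamma(p_t)}{h_\gamma(p)}.
\]
We conclude by taking logarithms and using $\E_p[\log|\rho_t|]=\frac1{2\sigma^2}\E_p\int_0^t(\mu^\intercal p_s)^2\rd s$ and \eqref{eq:ergodic}.
\end{proof}

\begin{lemma}\label{lem:noexperts}
If $\lambda^\circ<g_{\mathrm K}$, there is $\kappa>0$ such that, for all $w>0$ and $p\in\Delta$, nearly optimal strategies of the problem without experts satisfy $\P_p[W_T\ge we^{\kappa T}]\to1$ as $T\to\infty$.
\end{lemma}

\begin{proof}
Let $W=wX$ be nearly optimal, and let $\hat X$ be the growth factor of the Kelly portfolio. By \eqref{eq:ergodic}, $T^{-1}\log\hat X_T\to g_{\mathrm K}$ in probability. Fix $0<\kappa<(g_{\mathrm K}-\lambda^\circ)/2$ and put $\eta:=e^{-(\lambda^\circ+\kappa)T}$. As $\Pi$ is convex, $X':=(1-\eta)X+\eta\hat X$ is generated by an element of $\cA^\circ$. With $E:=\{X_T\le e^{\kappa T},\ \eta\hat X_T\ge2e^{\kappa T}\}$, we have
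\[
 (X'_T)^\theta\ge(1-\eta)X_T^\theta+(2^\theta-1)\ind_E.
\]
Near optimality and Lemma~\ref{lem:eigen} thus give $(2^\theta-1)\P_p[E]\le C\eta e^{\lambda^\circ T}+w^\alpha e^{-T}\to0$. The second condition in $E$ holds with probability tending to one, so $\P_p[X_T\le e^{\kappa T}]\to0$.
\end{proof}

Combining these results shows that every market has risk aversions for which the experts reverse the outcome for a poor agent.

\begin{corollary}\label{cor:reversal}
Let $Q$ be irreducible, let the $N\ge2$ drifts be distinct, and let $\sigma>0$. There are $\ell>0$ and $1/2<\alpha_0<\alpha_c<1$ such that the following holds for every $\Pi\supset[-\ell,\ell]$, every fee $K$ and every noise density $\phi$.
\begin{enumerate}[label=\roman*)]
\item Case i) of Theorem~\ref{th:trap} applies for $\alpha\in[1/2,\alpha_c)$, and case ii) applies for $\alpha\in(\alpha_c,1)$.
\item For $\alpha\in(\alpha_0,\alpha_c)$ there are $\kappa,C>0$ such that, for all $w>0$ and $p\in\Delta$, nearly optimal strategies satisfy
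\begin{align*}
 \lim_{T\to\infty}\P_p\bigl[W_T\ge we^{\kappa T}\bigr]&=1&&\text{without experts},\\
 \inf_{T\ge0}\P_p\bigl[\tau_1>T,\ W_T\le(we^{-T})^\kappa\bigr]&\ge1-Cw^\kappa&&\text{with experts}.
\end{align*}
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\ell$ from Theorem~\ref{th:criterion} for $\alpha=1/2$, so that Assumption~\ref{ass} holds for all $\alpha\in[1/2,1)$. On this interval, $\lambda$ is continuous and strictly decreasing in $\alpha$, and it tends to zero as $\alpha\uparrow1$. The measure $\fm$ is carried by the interior of $\Delta$, where $\mu^\intercal p_t$ has non-zero volatility. Hence $g_{\mathrm K}>0$. The barycenter of $\fm$ is the stationary law $\nu$ of $Y$. For $\alpha=1/2$, two applications of Jensen's inequality therefore give
\[
 \lambda\ge\frac1{2\sigma^2}\sum_n\nu^n(\mu^n)^2>g_{\mathrm K}.
\]
So there is a unique $\alpha_c\in(1/2,1)$ at which $\lambda=g_{\mathrm K}$, and i) follows. By Lemma~\ref{lem:gamma}, $\Lambda(1-\alpha_c)<g_{\mathrm K}$. As $\Lambda$ is continuous, we have $\lambda^\circ<g_{\mathrm K}<\lambda$ on some interval $(\alpha_0,\alpha_c)$. Now ii) follows from Theorem~\ref{th:trap} and Lemma~\ref{lem:noexperts}.
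\end{proof}

\begin{remark}
The interval in Corollary~\ref{cor:reversal}~ii) need not be short. Consider two regimes with switching rates equal to $1$, drifts $\pm0.1$ and $\sigma=0.2$. For $\alpha>1/2$ we may take $\beta=0.9$ and $\ell=25$ in Theorem~\ref{th:criterion}, and then $\lambda=\theta/(8\alpha)$. The process $y_t:=p^1_t-p^2_t$ has drift $-2y_t$ and volatility $(1-y_t^2)/2$. Its stationary second moment $\varrho$ thus satisfies $(1-\varrho)^2\le16\varrho\le1$, and therefore
\[
 \frac{(15/16)^2}{128}\le g_{\mathrm K}=\frac\varrho8\le\frac1{128}.
\]
The second moments of $\rho_t$ under $\Q$ solve a linear differential equation, from which $\E^\Q[|\rho_t|^2]$ grows at the rate $\sqrt{4+1/16}-2\le1/64$. The Cauchy--Schwarz inequality gives $\Lambda(1/2)\le1/128$, and Jensen's inequality then gives $\lambda^\circ\le\theta/64$. Hence $\lambda^\circ<g_{\mathrm K}<\lambda$ for all $\alpha\in[0.57,0.94]$.

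Negative effective risk aversion occurs in the same market under tight limits. For $\Pi=[-1,1]$ and $\alpha=1/2$ we have $\lambda=0.045$, whereas the Cauchy--Schwarz inequality gives $\Lambda(1)\le1/128+\sigma^2/2<0.028$. Thus $\gamma>1$, and the limiting portfolio in Theorem~\ref{th:turnpike} is always fully long or fully short, however small the estimated drift.
\end{remark}

\appendix

\section{Proofs related to Dynamic Programming}\label{app}

\paragraph{Proof of Lemma~\ref{lem:dpp}.}
Step 1. Uniform continuity. The agent may stop trading, fees only reduce wealth, and $\Pi$ is bounded. Hence
\begin{equation}\label{eq:time}
 V(T,w,p)\le V(T+s,w,p)\le e^{Cs}V(T,w,p),\qquad s\geq 0.
\end{equation}
For a fixed strategy, $\cJ(u;T,w,p)=\sum_np^n\cJ(u;T,w,e_n)$. The agent may wait for one unit of time and then start any strategy afresh. Since $\P_p[Y_1=e_n]\ge c$, this and \eqref{eq:time} give
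\begin{equation}\label{eq:harnack}
 \max_nV(T,w,e_n)\le CV(T+1,w,p)\le CV(T,w,p).
\end{equation}
It follows that $\log V$ is Lipschitz in $T$ and in $p$.

Clearly $V$ is non-decreasing in $w$. Given $a>1$ and $s>0$, hold a constant non-zero position until wealth has grown by the factor $a$. If this happens before time $s$, start an arbitrary strategy for horizon $T$ and wealth $aw$. Let $\eta(a,s)$ be the smallest probability, over the initial regimes, that it happens before time $s$ and before the first jump of $Y$. Then
\[
 \eta(a,s)V(T,aw,p)\le V(T+s,w,p)\le e^{Cs}V(T,w,p).
\]
As $\eta(a,s)\to1$ for $a\downarrow1$ and every $s$, the function $\log V$ is uniformly continuous in $\log w$.

Step 2. Proof of \eqref{eq:dpp}. Condition on $\cY^u_\zeta$. By the strong Markov property, the shifted chain, the return increments and the unused noise variables are distributed as under the prior $p^u_\zeta$. Freezing the observed history turns $u$ into a strategy for wealth $W_\zeta$; see \cite{CTT} for this type of conditioning. This proves the first inequality.

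For the second, let $\eps>0$. Partition $[0,T]\times(0,\infty)\times\Delta$ into countably many Borel cells which are small in the coordinates $(T,\log w,p)$. To each cell attach a nearby point whose horizon and wealth do not exceed those in the cell, together with a strategy which attains a fraction $1-\eps$ of the value at that point. By Step 1, linearity of $\cJ$ in $p$ and \eqref{eq:harnack}, this strategy attains a fraction $1-2\eps$ of the value throughout the cell. Follow $u$ up to $\zeta$ and then switch to the strategy of the cell containing $(T-\zeta,W_\zeta,p^u_\zeta)$, doing nothing if $W_\zeta=0$. The claim follows as $\eps\to0$.\qed

\paragraph{Proof of Lemma~\ref{lem:eigen}.}
We use a standard construction for monotone homogeneous semigroups. Write $\cS_t:=\cS_t^\beta$ and $v_t:=\cS_t|\cdot|$. Choosing $\pi=0$, and using convexity, monotonicity and $\E_p[p_1]\ge ce_n$ for all $n$, we get
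\[
 v_{t+1}(p)\ge\E_p[v_t(p_1)]\ge v_t(\E_p[p_1])\ge c\|v_t\|,\qquad p\in\Delta.
\]
On the other hand, $v_{t+1}=\cS_tv_1\le\|v_1\|v_t$. Hence $\|v_t\|\le C\min_\Delta v_t$. Now $\|v_t\|$ is submultiplicative in $t$, and $\min_\Delta v_t\ge1$ is supermultiplicative. By Fekete's lemma there is $\Lambda\ge0$ with $\min_\Delta v_t\le e^{\Lambda t}\le\|v_t\|$. The functions $f_t:=e^{-\Lambda t}v_t$ thus lie between $1/C$ and $C$ on $\Delta$.

Bounded subsets of $\cC$ are uniformly Lipschitz. Therefore $\sup_{t\ge r}f_t$ decreases, as $r\to\infty$, uniformly on $\Delta$ to some $f\in\cC$. From $e^{-\Lambda s}\cS_s\sup_{t\ge r}f_t\ge\sup_{t\ge r+s}f_t$ we obtain $e^{-\Lambda s}\cS_sf\ge f$. Consequently $e^{-\Lambda s}\cS_sf$ is non-decreasing in $s$, and it is bounded by $Cf_s$. Its uniform limit $h_\beta\in\cC$ is at least $1/C$ on $\Delta$ and satisfies $\cS_th_\beta=e^{\Lambda t}h_\beta$.\qed

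\end{document}
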